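# An index theorem for ultimate approximations on finite lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone operator on a finite lattice has exactly one ultimate stable fixpoint. An arbitrary operator may have none or many. We ask whether the count can be restored to one by giving multiplicities to pre-fixpoints. We show that there is exactly one way to do so in which the multiplicity of a point depends only on the truncation of the operator to the elements below it. We call this multiplicity the *index*. Although neither requirement mentions approximations, the index is 1 at every ultimate stable fixpoint and 0 outside the interval given by the ultimate well-founded fixpoint. For finite powerset lattices we prove a converse: the indices of the double covers of an operator determine its ultimate well-founded fixpoint.

For finite propositional logic programs these results give a new upper bound. Truth and falsity in the ultimate well-founded model, known to be in $\Delta^P_2$, are also in the counting class $\mathrm{C_=P}$. Hence they are not $\Delta^P_2$-complete, or even NP-hard, under deterministic polynomial-time many-one reductions unless $\mathrm{NP}\subseteq\mathrm{C_=P}$. For black-box reductions we prove an unconditional form of this statement.

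## 1 INTRODUCTION

A logic program determines an operator on the lattice of interpretations, and the models of the program are the pre-fixpoints of that operator. If the operator is monotone, one model stands out, the least one. Much of the theory of nonmonotonic reasoning is concerned with what should take its place when monotonicity fails.

Building on the work of Fitting [9], Denecker, Marek and Truszczyński gave an algebraic answer [4]. An operator is approximated by an operator on pairs of lattice elements, and stable and well-founded fixpoints are derived from the approximation. In [5, 6] they showed that every operator $O$ on a complete lattice has a most precise, or *ultimate*, approximation. Its stable and well-founded fixpoints depend on $O$ alone. Ultimate approximations have since been used for programs with aggregates [12] and for abstract dialectical frameworks [14].

One feature of the monotone case is lost. An operator may have no ultimate stable fixpoint or several, and its ultimate well-founded fixpoint is only an interval. A similar loss occurs with the roots of a polynomial and with the fixpoints of a continuous map. There it is repaired by counting with multiplicities. This suggests a question. *Does every operator have exactly one "least fixpoint" when multiplicities are counted? If so, how is the count related to the ultimate semantics?*

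We answer this question for finite lattices. We make two demands. The multiplicities of the pre-fixpoints of $O$ must add up to one. The multiplicity of $x$ must depend only on the operator $v\mapsto O(v)\wedge x$ on the elements below $x$, as ultimate stability does. These demands have a unique solution, the *index*. Our main theorem says that they force the well-founded semantics: the index vanishes outside the ultimate well-founded interval. For powerset lattices we also recover that interval exactly from indices. Thus the ultimate well-founded model of a finite program can be defined without approximations, unfounded sets or a third truth value.

The index is an alternating count of chains, and this has consequences for complexity. In [5] the ultimate well-founded model of a propositional program was shown to be computable in polynomial time with an NP oracle. No matching lower bound was given, and we know of no better published upper bound. We show that truth and falsity in this model are also in $\mathrm{C_=P}$. A proof of NP-hardness by a deterministic many-one reduction would therefore establish $\mathrm{NP}\subseteq\mathrm{C_=P}$, an inclusion that is open and fails relative to an oracle [15].

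The closest earlier work is that of Bogaerts, Vennekens and Denecker [2]. They defined grounded and strictly grounded points without approximations, and proved that stable fixpoints are grounded and that the well-founded fixpoint approximates all grounded fixpoints. The relation $\lhd$ used below is the one in their definition of strict groundedness. We count chains of this relation with signs and show that the terms cancel. The method is that of Möbius inversion [13]. Lefschetz-type theorems for order-preserving maps of posets are due to Baclawski and Björner [1], but our operators need not respect the order. Two copies of each atom have long been used to encode partial models as total ones [10]. In those encodings the sign of a literal decides which copy it reads, whereas our covers are defined from the operator alone.

In summary, we introduce an index for arbitrary operators on finite lattices and show that it obeys the ultimate semantics. We use it to characterize the ultimate well-founded fixpoint on finite powerset lattices, and we derive from this characterization new complexity bounds for propositional programs.

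## 2 PRELIMINARIES

All lattices in this paper are finite. Let $O$ be an arbitrary operator on a lattice $L$. We write $\mathit{Pre}(O)=\{x: O(x)\le x\}$ for the set of its *pre-fixpoints*, and $[a,b]=\{x: a\le x\le b\}$.

We recall the facts that we need from [5]. The *ultimate approximation* of $O$ is the pair of maps, defined for $a\le b$ by
$$U^1_O(a,b)=\bigwedge_{x\in[a,b]}O(x),\qquad U^2_O(a,b)=\bigvee_{x\in[a,b]}O(x)$$
[5, Theorem 4.5].

If $O(b)\le b$, then $U^1_O(\cdot,b)$ is a monotone operator on $[\bot,b]$. Its least fixpoint, denoted $b^\downarrow$, is reached by iteration from $\bot$. If $a\le O(a)$, then $U^2_O(a,\cdot)$ is a monotone operator on $[a,\top]$. Its least fixpoint, denoted $a^\uparrow$, is reached by iteration from $a$.

A pre-fixpoint $x$ is an *ultimate stable fixpoint* if $x^\downarrow=x$ [5, Corollary 4.6]. In that case $x=U^1_O(x,x)=O(x)$.

Consider the sequence
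$$(a_0,b_0)=(\bot,\top),\qquad (a_{t+1},b_{t+1})=(b_t^\downarrow,a_t^\uparrow).$$
By [5, Theorem 3.7] and its proof, each interval $[a_t,b_t]$ is nonempty, is mapped into itself by $O$, and contains the next one. The limit $(a,b)$ is the *ultimate well-founded fixpoint* $\mathrm{WF}(O)$. It satisfies
$$a=b^\downarrow=U^1_O(a,b),\qquad b=a^\uparrow=U^2_O(a,b). \tag{1}$$

If $O$ is monotone, then $a$ and $b$ both equal its least fixpoint, which is also its only ultimate stable fixpoint [5, Corollary 4.8]. For any partial approximation $A$ of $O$, the $A$-stable fixpoints of $O$ are ultimate stable, and the well-founded interval of $A$ contains $[a,b]$ [5, Corollary 4.4].

For a finite propositional normal program $P$, the lattice is the powerset of the set of atoms of $P$, and the operator is the one-step provability operator $T_P$. Its pre-fixpoints are the models of $P$. If $O$ is an operator on a powerset lattice and $\mathrm{WF}(O)=(I,J)$, we call an atom *true* if it is in $I$, *false* if it is not in $J$, and *undefined* otherwise.

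## 3 THE INDEX OF A PRE-FIXPOINT

For $x\in L$, the *truncation* of $O$ to $x$ is the operator $O_x$ on $[\bot,x]$ given by $O_x(v)=O(v)\wedge x$. We write $v\lhd x$ if $v\in\mathit{Pre}(O_x)$, that is, if
$$v\le x\quad\text{and}\quad O(v)\wedge x\le v.$$
For programs, $v\lhd x$ says that $v$ is a subset of $x$ from which no further atom of $x$ can be derived in one step. The relation $\lhd$ is reflexive but need not be transitive. Note that $v\lhd\top$ exactly when $v\in\mathit{Pre}(O)$.

A *counting rule* assigns a real number $w(O,x)$ to every operator $O$ on a finite lattice and every $x\in\mathit{Pre}(O)$. The rule is

1. *normalized* if $\sum_{x\in\mathit{Pre}(O)}w(O,x)=1$ for every $O$;
2. *local* if $w(O,x)=w(O_x,x)$ for every $O$ and every $x\in\mathit{Pre}(O)$.

We use pre-fixpoints because an operator need not have a fixpoint.

The rule that gives 1 to ultimate stable fixpoints and 0 to other pre-fixpoints is local. Indeed, if $O(x)\le x$, then $U^1_O(v,x)\le O(x)\le x$ for $v\le x$, so $U^1_O(v,x)=U^1_{O_x}(v,x)$. This rule has total weight one on monotone operators, but not on all operators.

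**Theorem 3.1** *There is exactly one normalized local counting rule. It is given by*
$$\mathrm{ind}(O,x)=\sum_{k\ge 0}(-1)^k N_k,$$
*where $N_k$ is the number of chains $x=v_0>v_1>\dots>v_k$ such that $v_i\lhd v_{i-1}$ for $1\le i\le k$.*

Proof: The alternating sum makes sense for every $x\in L$. Denote it by $\iota(x)$. Grouping the chains with $k\geq1$ according to $v_1$ gives $\iota(x)=1-\sum_{v\lhd x,\,v\ne x}\iota(v)$. Thus
$$\sum_{v\lhd x}\iota(v)=1\qquad\text{for every }x\in L. \tag{2}$$
By induction on $x$, these equations have only one solution.

Equation (2) for $x=\top$ says that $\mathrm{ind}$ is normalized. For $v\le u\le x$ we have $O_x(v)\wedge u=O(v)\wedge u$. So $O$ and $O_x$ induce the same relation $\lhd$ on $[\bot,x]$, and $\mathrm{ind}$ is local.

Now let $w$ be normalized and local. Fix $O$ and put $f(x)=w(O_x,x)$ for $x\in L$. If $v\lhd x$, then $(O_x)_v=O_v$, so locality gives $w(O_x,v)=f(v)$. Normalization for $O_x$ then says that $\sum_{v\lhd x}f(v)=1$. Hence $f=\iota$. By locality, $w(O,x)=f(x)=\iota(x)$ for $x\in\mathit{Pre}(O)$. $\Box$

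We call $\mathrm{ind}(O,x)$ the *index* of $x$. A pre-fixpoint is *essential* if its index is not zero. By normalization, every operator has an essential pre-fixpoint. Here are three examples.

| Program | Models and their indices |
|---|---|
| $p\leftarrow p,\ \ q\leftarrow\mathbf{not}\,p$ | $\{q\}:1,\quad \{p\}:0,\quad \{p,q\}:0$ |
| $p\leftarrow\mathbf{not}\,q,\ \ q\leftarrow\mathbf{not}\,p$ | $\{p\}:1,\quad \{q\}:1,\quad \{p,q\}:-1$ |
| $p\leftarrow\mathbf{not}\,p$ | $\{p\}:1$ |

In the first example the index rejects $\{p\}$, although it is a minimal supported model. In the second, a negative index makes up for a surplus of stable models. In the third there is no stable model, and the weight falls on a model that is not a fixpoint.

We now relate the index to the well-founded construction, keeping the notation $\iota$. The first lemma concerns the revision of lower bounds.

**Lemma 3.2** *Let $b\in\mathit{Pre}(O)$. If $v\lhd x$, $v\le b$ and $b^\downarrow\le x$, then $b^\downarrow\le v$.*

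Proof: The sequence $c_0=\bot$, $c_{j+1}=U^1_O(c_j,b)$ increases to $b^\downarrow$. Suppose $c_j\le v$. Then $v\in[c_j,b]$, so $c_{j+1}\le O(v)$. Also $c_{j+1}\le b^\downarrow\le x$. Hence $c_{j+1}\le O(v)\wedge x\le v$. The claim follows by induction. $\Box$

The second lemma provides the cancellation needed for upper bounds. Call a set $D\subseteq L$ *closed* if $x\in D$ and $v\lhd x$ imply $v\in D$.

**Lemma 3.3** *Let $D$ be closed, and let $c\in L$ satisfy $O(v\wedge c)\le c$ for every $v\in D$. Then $\iota(x)=0$ for every $x\in D$ such that $x\not\le c$.*

Proof: We use induction on $x$. Put $u=x\wedge c$. Since $O(u)\le c$, we have $O(u)\wedge x\le u$. So $u\lhd x$, and therefore $u\in D$. We claim that
$$\{v: v\lhd x\text{ and }v\le c\}=\{v: v\lhd u\}. \tag{3}$$
If $v\lhd x$ and $v\le c$, then $v\le u$ and $O(v)\wedge u\le O(v)\wedge x\le v$. Thus $v\lhd u$. Conversely, let $v\lhd u$. Then $v\in D$ and $v\le c$, so $O(v)=O(v\wedge c)\le c$. It follows that $O(v)\wedge x=O(v)\wedge u\le v$, and so $v\lhd x$. This proves (3).

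Every $v\lhd x$ lies in $D$. If, in addition, $v\ne x$ and $v\not\le c$, then $\iota(v)=0$ by the induction hypothesis. Applying (2) to $x$, then (3), and then (2) to $u$, we obtain
$$1=\sum_{v\lhd x}\iota(v)=\iota(x)+\sum_{v\lhd u}\iota(v)=\iota(x)+1.$$
Hence $\iota(x)=0$. $\Box$

We can now prove the main result.

**Theorem 3.4** *Let $O$ be an operator on a finite lattice and let $\mathrm{WF}(O)=(a,b)$. Every ultimate stable fixpoint of $O$ has index 1. Every pre-fixpoint of $O$ outside $[a,b]$ has index 0.*

Proof: Let $x$ be ultimate stable and let $v\lhd x$. Lemma 3.2, with $x$ in the role of $b$, gives $x=x^\downarrow\le v$. So $v=x$, and (2) gives $\iota(x)=1$.

Next, let $x$ be an essential pre-fixpoint. We show by induction that $x\in[a_t,b_t]$ for every $t$. This is clear for $t=0$. Assume it for $t$. Since $x\lhd\top$ and $x\le b_t$, Lemma 3.2 gives $a_{t+1}=b_t^\downarrow\le x$. Thus $x$ belongs to $D=[a_{t+1},b_t]$. By Lemma 3.2 again, $D$ is closed.

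Put $c=b_{t+1}=a_t^\uparrow$. For $v\in D$ we have $a_t\le a_{t+1}\le v$ and $a_t\le c$. Hence $v\wedge c\in[a_t,c]$, and
$$O(v\wedge c)\le U^2_O(a_t,c)=c.$$
So Lemma 3.3 applies to $D$ and $c$. Since $\iota(x)\ne0$, it gives $x\le b_{t+1}$. $\Box$

By the facts recalled in Section 2, both assertions also hold for the stable and well-founded fixpoints of every partial approximation of $O$. In particular, they hold for the standard stable and well-founded models of a finite propositional program. Together with normalization, the theorem has the following consequence.

**Corollary 3.5** *If $\mathrm{WF}(O)=(m,m)$, then $m$ has index 1 and every other pre-fixpoint has index 0.*

Thus a single formula selects the least fixpoint of a monotone operator, the perfect model of a stratified program and every two-valued well-founded model. It uses no information about strata or about the order in which atoms are decided.

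We close this section by showing that the index respects the splitting of operators studied in [17].

**Proposition 3.6** *Let $O$ be an operator on $L_1\times L_2$ of the form $O(x,y)=(F(x),G(x,y))$. For every $(x,y)\in\mathit{Pre}(O)$,*
$$\mathrm{ind}(O,(x,y))=\mathrm{ind}(F,x)\cdot\mathrm{ind}(G(x,\cdot),y).$$

Proof: We mark $\lhd$ and $\iota$ with the operator concerned. We have $(v,w)\lhd_O(x,y)$ if and only if $v\lhd_F x$ and $w\lhd_{G(v,\cdot)}y$. By two uses of (2),
$$\sum_{v\lhd_F x}\iota_F(v)\sum_{w\lhd_{G(v,\cdot)}y}\iota_{G(v,\cdot)}(w)=1.$$
So the function $(v,w)\mapsto\iota_F(v)\,\iota_{G(v,\cdot)}(w)$ solves the equations (2) for $O$, and it must equal $\iota_O$. $\Box$

## 4 DOUBLE COVERS

The essential pre-fixpoints of $O$ need not span its well-founded interval. For the program $p\leftarrow\mathbf{not}\,p$, the atom $p$ is undefined, yet it belongs to the only essential model. However, if we make two copies of $p$ and let each read the other, we obtain the second program in our table. Its essential models show both truth values. We now prove that this device always suffices.

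Let $\mathit{At}$ be a finite set and let $O$ be an operator on its powerset. For $K\subseteq\mathit{At}$ put $K^*=K\times\{0,1\}$. The elements $(p,0)$ and $(p,1)$ are the *copies* of $p$.

A *wiring* is a function $\sigma:\mathit{At}^*\times\mathit{At}\to\{0,1\}$. It tells each copy $c$ which copy of each atom to read. For $X\subseteq\mathit{At}^*$, the *view* of $X$ from $c$ is
$$X_c=\{q\in\mathit{At}:(q,\sigma(c,q))\in X\}.$$
The *double cover* of $O$ given by $\sigma$ is the following operator on the powerset of $\mathit{At}^*$:
$$O^\sigma(X)=\{(p,i): p\in O(X_{(p,i)})\}.$$
In other words, each copy of $p$ applies the original condition for $p$ to its own view.

**Lemma 4.1** *For every wiring $\sigma$, all $A\subseteq B\subseteq\mathit{At}$ and $j=1,2$, we have $U^j_{O^\sigma}(A^*,B^*)=U^j_O(A,B)^*$. Consequently, if $\mathrm{WF}(O)=(I,J)$, then $\mathrm{WF}(O^\sigma)=(I^*,J^*)$.*

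Proof: For each copy $c$, the map $X\mapsto X_c$ sends $[A^*,B^*]$ into $[A,B]$. It is onto, because $(K^*)_c=K$. Hence $(p,i)$ belongs to $O^\sigma(X)$ for all (for some) $X\in[A^*,B^*]$ if and only if $p$ belongs to $O(K)$ for all (for some) $K\in[A,B]$. This is the first assertion.

The well-founded construction for $O^\sigma$ starts from $\emptyset^*$ and $\mathit{At}^*$. It obtains every later set, including those in the inner iterations, by applying $U^1_{O^\sigma}$ or $U^2_{O^\sigma}$ to earlier ones. By induction, each of these sets is $K^*$ for the corresponding set $K$ in the construction for $O$. $\Box$

**Lemma 4.2** *Let $\mathrm{WF}(O)=(I,J)$. There is a wiring $\sigma$ such that*
$$X=(I\times\{0\})\cup(J\times\{1\})$$
*is an ultimate stable fixpoint of $O^\sigma$.*

Proof: By (1), the sequence $J_0=I$, $J_{s+1}=U^2_O(I,J_s)$ increases to $J$. For each copy $c$ we choose a set $K_c\in[I,J]$ as follows.

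1. If $c=(p,0)$ and $p\in J\setminus I$, we choose $K_c$ with $p\notin O(K_c)$. This is possible because $I=U^1_O(I,J)$.
2. If $c=(p,1)$ and $p\in J_{s+1}\setminus J_s$, we choose $K_c\in[I,J_s]$ with $p\in O(K_c)$. This is possible by the definition of $J_{s+1}$.
3. In all other cases, $K_c=I$.

Let $\sigma(c,q)=1$ if $q\in K_c$, and $\sigma(c,q)=0$ otherwise. Then
$$X_c=(K_c\cap J)\cup(I\setminus K_c)=K_c.$$
By (1), $I\subseteq O(K_c)\subseteq J$ for every $c$. So $O^\sigma(X)$ contains both copies of each atom in $I$, and no copy of an atom outside $J$. For $p\in J\setminus I$, our choices put $(p,1)$ in $O^\sigma(X)$ and leave $(p,0)$ out. Thus $O^\sigma(X)=X$.

Let $Y=X^\downarrow$, computed for $O^\sigma$. Then $Y\subseteq X$ and $Y=U^1_{O^\sigma}(Y,X)$. It remains to show that $X\subseteq Y$.

By (1), the sequence $I_0=\emptyset$, $I_{r+1}=U^1_O(I_r,J)$ increases to $I$. If $I_r^*\subseteq Y$, then $[Y,X]\subseteq[I_r^*,J^*]$, and Lemma 4.1 gives
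$$I_{r+1}^*=U^1_{O^\sigma}(I_r^*,J^*)\subseteq U^1_{O^\sigma}(Y,X)=Y.$$
Hence $I^*\subseteq Y$. In particular, $J_0\times\{1\}\subseteq Y$.

Suppose that $J_s\times\{1\}\subseteq Y$. Let $c=(p,1)$ with $p\in J_{s+1}\setminus J_s$, and let $Z\in[Y,X]$. If $q\in K_c$, then $c$ reads $(q,1)$, which is in $Z$ because $K_c\subseteq J_s$. If $q\notin K_c$, then $c$ reads $(q,0)$, which is not in $X$ because $q\notin I$, and so is not in $Z$. Thus $Z_c=K_c$ and $c\in O^\sigma(Z)$.

Since $Z$ was arbitrary, $c\in U^1_{O^\sigma}(Y,X)=Y$. By induction, $J\times\{1\}\subseteq Y$. Therefore $X\subseteq Y$. $\Box$

We obtain a description of the ultimate well-founded fixpoint in which approximations do not appear.

**Theorem 4.3** *Let $O$ be an operator on a finite powerset lattice. Let $\mathcal E$ be the collection of all essential pre-fixpoints of all double covers of $O$. Then:*

1. *an atom is true in $\mathrm{WF}(O)$ if and only if every member of $\mathcal E$ contains both of its copies;*
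2. *an atom is false in $\mathrm{WF}(O)$ if and only if no member of $\mathcal E$ contains either of its copies;*
3. *$\mathrm{WF}(O)$ is two-valued if and only if every member of $\mathcal E$ has the form $K^*$.*

Proof: Let $\mathrm{WF}(O)=(I,J)$. By Lemma 4.1 and Theorem 3.4, $\mathcal E\subseteq[I^*,J^*]$. This gives the three implications from left to right. By Lemma 4.2 and Theorem 3.4, the set $(I\times\{0\})\cup(J\times\{1\})$ belongs to $\mathcal E$. This gives the three converses. $\Box$

## 5 COMPLEXITY OF THE ULTIMATE WELL-FOUNDED SEMANTICS

We recall three counting classes [8]. A function $h$ from strings to integers is in GapP if
$$h(z)=\sum_{y\in\{0,1\}^{r(|z|)}}g(z,y),$$
where $r$ is a polynomial and $g$ is a polynomial-time computable function with values in $\{-1,0,1\}$. A language is in $\mathrm{C_=P}$ if it is the set of zeros of a GapP function. It is in SPP if its characteristic function is in GapP. The class $\mathrm{C_=P}$ contains co-NP and SPP, and it is closed under polynomial-time many-one reductions.

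We have the following two upper bounds.

**Theorem 5.1** *The problems "given a finite propositional program $P$ and an atom $p$, decide whether $p$ is true in $\mathrm{WF}(T_P)$", "decide whether $p$ is false in $\mathrm{WF}(T_P)$" and "decide whether $\mathrm{WF}(T_P)$ is two-valued" are in $\mathrm{C_=P}$. Hence none of them is NP-hard under deterministic polynomial-time many-one reductions unless $\mathrm{NP}\subseteq\mathrm{C_=P}$.*

**Theorem 5.2** *There is a GapP function of $(P,p)$, for finite propositional programs $P$, that equals 1 whenever $p$ is true in $\mathrm{WF}(T_P)$ and 0 whenever $p$ is false. Hence, if a language has a polynomial-time many-one reduction to the first problem of Theorem 5.1 in which the queried atom is never undefined, then that language is in SPP.*

The hypothesis on complexity classes in Theorem 5.1 can be dropped for black-box reductions. In the next result, one should think of $z$ as the truth table of a formula, so that $z\neq0$ means that the formula is satisfiable.

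**Theorem 5.3** *Let $O_z$, for $z\in\{0,1\}^N$, be operators on the powerset of a fixed set of $n$ atoms. Assume that, for each $K$, the value $O_z(K)$ can be determined by reading at most $d$ bits of $z$, possibly adaptively. If some atom $p$ is true in $\mathrm{WF}(O_z)$ exactly when $z\ne0$, then*
$$N\le 2n(2n+1)d.$$
*The same holds with "false" in place of "true".*

We prove the three theorems in turn.

Proof of Theorem 5.1: Let $P$ have $n$ atoms. Define
$$h(P,p)=\sum_\sigma\ \sum_X\ \mathrm{ind}(T_P^\sigma,X)^2,$$
where $\sigma$ ranges over all wirings and $X$ over those pre-fixpoints of $T_P^\sigma$ that omit a copy of $p$. By Theorem 4.3, $p$ is true if and only if $h(P,p)=0$.

We expand each square by Theorem 3.1. Then $h(P,p)$ becomes the sum of $(-1)^{k+l}$ over all tuples that consist of $\sigma$, $X$ and two strictly descending $\lhd$-chains from $X$, with $k$ and $l$ steps respectively.

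A wiring has $2n^2$ bits, and a chain has at most $2n+1$ members. So these tuples have unique codes of a fixed polynomial length. A value of $T_P^\sigma$ is found by $2n$ evaluations of $T_P$, so the codes can be recognized in polynomial time. Giving weight 0 to all other strings shows that $h$ is in GapP.

For the second problem we let $X$ range over the pre-fixpoints that contain a copy of $p$. For the third we let it range over those that are not of the form $K^*$. $\Box$

Proof of Theorem 5.2: Let $e(P,p)$ be the sum of $\mathrm{ind}(T_P,M)$ over all models $M$ of $P$ that contain $p$. Expanding the index into chains shows, as above, that $e$ is in GapP. If $p$ is true, then by Theorem 3.4 every essential model contains $p$, and $e(P,p)=1$ by normalization. If $p$ is false, then no essential model contains $p$, and $e(P,p)=0$. Composing $e$ with a reduction of the stated kind gives the characteristic function of the language. $\Box$

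These two proofs use only the fact that $T_P$ can be evaluated in polynomial time. They therefore apply to any operator on a finite powerset lattice that is given by a Boolean circuit. This covers ground programs with polynomial-time aggregates, and abstract dialectical frameworks with propositional acceptance conditions.

Proof of Theorem 5.3: We use the polynomial method (see [3]). The atom $p$ is not true in $\mathrm{WF}(O_0)$. By Theorem 4.3, there are a wiring $\sigma$ and an essential pre-fixpoint $X$ of $O_0^\sigma$ that omits a copy of $p$. Fix them. Put $h(z)=\mathrm{ind}(O_z^\sigma,X)$ if $X\in\mathit{Pre}(O_z^\sigma)$, and $h(z)=0$ otherwise.

We have $h(0)\ne0$. For $z\ne0$ the atom $p$ is true, so $h(z)=0$ by Theorem 4.3. Therefore the unique multilinear polynomial that represents $h$ is $h(0)\prod_{j=1}^N(1-z_j)$. Its degree is $N$.

On the other hand, $h$ is a signed sum, over all chains $X=V_0\supsetneq\dots\supsetneq V_k$, of the indicator functions of the conditions
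$$O_z^\sigma(V_0)\subseteq V_0\quad\text{and}\quad O_z^\sigma(V_i)\cap V_{i-1}\subseteq V_i\ \ (1\le i\le k).$$
Each indicator is determined by at most $2n+1$ values of $O_z^\sigma$, and so by at most $2n(2n+1)$ values of $O_z$. It thus has a decision tree of depth at most $2n(2n+1)d$. Summing over the accepting paths of this tree expresses it as a polynomial of at most that degree. The bound on $N$ follows.

For "false", we choose $X$ to contain a copy of $p$ and argue in the same way. $\Box$

We end with a family of operators that shows the limits of these results. Let $V$ be a finite set, let $f\notin V$, and put $\mathit{At}=V\cup\{f\}$. For a family $S$ of subsets of $V$, define $R_S(K)=K$ if $K\in S$, and $R_S(K)=\mathit{At}$ otherwise.

**Proposition 5.4** *The atom $f$ is true in $\mathrm{WF}(R_S)$ if and only if $S$ is empty. It is false if and only if $S$ has a least element. In both cases $\mathrm{WF}(R_S)$ is two-valued.*

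Proof: If $S$ is empty, then $R_S$ is constant and $a_1=\mathit{At}$. Otherwise, let $M=\bigcap S$. Then $U^1_{R_S}(\emptyset,\mathit{At})=U^1_{R_S}(M,\mathit{At})=M$, so $\mathit{At}^\downarrow=M$ and $a_1=M$.

If $M\in S$, then $b_2=M^\uparrow=M$. Hence $\mathrm{WF}(R_S)=(M,M)$, and $f$ is false. If $M\notin S$, then also $\emptyset\notin S$, and so $\emptyset^\uparrow=M^\uparrow=\mathit{At}$. Hence $\mathrm{WF}(R_S)=(M,\mathit{At})$, and $f$ is undefined. $\Box$

Take $|V|=2m$, fix an antichain of $N=2^m$ subsets of $V$, and let $z\in\{0,1\}^N$ select a subfamily $S$ of it. Each value of $R_S$ depends on at most one bit of $z$. The atom $f$ is true exactly when no bit of $z$ is 1, and it is false exactly when a single bit is 1. So, for $d=1$, the ultimate well-founded fixpoint can test "none" and "exactly one" with $2\log_2N+1$ atoms. By Theorem 5.3, it needs $\Omega(\sqrt N)$ atoms to test "at least one".

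If $S$ is the set of models of a CNF formula $\varphi$, then $R_S=T_P$ for a program $P$ of polynomial size. For each $r\in\mathit{At}$, this program has the rules $r\leftarrow r$ and $r\leftarrow f$. For each $r\in\mathit{At}$ and each clause of $\varphi$, it also has a rule with head $r$ whose body lists the complements of the literals of that clause. This has two consequences.

First, by Theorem 5.1, deciding whether a CNF formula has a least model is in $\mathrm{C_=P}$. This is the consistency problem for the closed world assumption, whose complexity was studied by Eiter and Gottlob [7].

Second, two-valued ultimate well-founded models decide the satisfiability of formulas that have at most one model. By the theorem of Valiant and Vazirani [16], a polynomial-time algorithm for that task implies $\mathrm{NP}=\mathrm{RP}$. So the function in Theorem 5.2 cannot be replaced by a polynomial-time computable one unless $\mathrm{NP}=\mathrm{RP}$.

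## 6 CONCLUSIONS AND DISCUSSION

We showed that on finite lattices there is one local way to distribute a total weight of one over the pre-fixpoints of an operator. It gives weight one to each ultimate stable fixpoint and no weight outside the ultimate well-founded interval. On powerset lattices, the well-founded conclusions are exactly those that the index supports in every double cover. The ultimate semantics was singled out in [5] by its precision. Our results reach the same well-founded semantics from requirements that do not involve precision at all.

The complexity results should be read with some care. We do not prove that the problems of Theorem 5.1 are complete for any class. We place them in $\Delta^P_2\cap\mathrm{C_=P}$. The inclusion $\mathrm{NP}\subseteq\mathrm{C_=P}$ is open, but it follows from the circuit lower bound hypotheses used in derandomization [11]. Theorems 5.1 and 5.3 therefore identify what a deterministic hardness proof would have to overcome. They do not show that no such proof exists, and they say nothing against randomized reductions.

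Finiteness is used throughout, since otherwise the sums that define the index need not make sense. We leave open whether there is a useful index for operators on infinite lattices, and whether Theorem 4.3 has a counterpart for finite lattices that are not powersets.
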